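# Faces of Minimal Quasidifferentials of a Piecewise Linear Function in $\mathbb{R}^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which convex sets can be faces of a minimal quasidifferential of a piecewise linear function in $\mathbb{R}^n$. For each $n\ge4$ we construct one such function for which every nonempty compact convex subset of the unit ball of $\mathbb{R}^{n-2}$ is congruent to a face of some minimal quasidifferential. The dimension $n-2$ is optimal. For $n\ge4$ and any piecewise linear function, the extreme points of a facet of a minimal quasidifferential lie on finitely many convex cylinders, so no facet is strictly convex. We also prove, for all $n$, that if the minimal quasidifferential of a piecewise linear function is unique up to translation, then it is a pair of polytopes.

**Keywords:** *Convex analysis, minimal pairs of compact convex sets, piecewise linear functions, faces*

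**MSC 2020:** Primary 52A20, secondary 49J52, 52B11

## 1. Introduction

In the calculus of Demyanov and Rubinov [4] a directional derivative $f$ is described by a pair $(A,B)$ of nonempty compact convex sets with

$$f=p_A-p_B,$$

where $p_A$ and $p_B$ are support functions. Disregarding the customary change of sign of $B$, we call $(A,B)$ a *quasidifferential* of $f$. It is *minimal* if $f$ has no other quasidifferential $(A',B')$ with $A'\subset A$ and $B'\subset B$. The directional derivative of a piecewise linear function is piecewise linear and positively homogeneous. Hence, in what follows, a *piecewise linear function* is continuous, positively homogeneous and has finitely many pieces. These functions are exactly the differences of support functions of polytopes.

Every quasidifferential contains a minimal one [11]. In the plane the minimal one is unique up to translation ([6, 16]). In higher dimensions there are either one or uncountably many, up to translation [8]. Further results can be found in [1, 9, 12]. For a piecewise linear function, all minimal quasidifferentials are pairs of polytopes if $n=2$ (see [10]) and, by a theorem of Grzybowski [7], if $n=3$. The extension to $n>3$ is left open in [7]. The more recent work [3] treats all dimensions, but considers only piecewise linear decompositions, and minimizes the number of their pieces.

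Grzybowski's theorem says in particular that in $\mathbb{R}^3$ the only two-dimensional faces which occur are polygons. This suggests a question about shapes: *which convex sets are faces of minimal quasidifferentials of piecewise linear functions in $\mathbb{R}^n$?*

We show that there is a sharp threshold at codimension two. For $n\ge4$ all compact convex sets of dimension at most $n-2$ occur, and up to scaling a single function produces them all (Theorem 1). The prescribed set is a face of both $A$ and $B$. Thus it cancels in $f$, and yet the pair cannot be made smaller. In particular, the theorem of [7] does not extend to $n\ge4$.

Theorem 2 gives a restriction which does hold in every dimension $n\geq 3$. Up to finitely many translations, the extreme points of $A$ and $B$ lie over limits of extreme points of finitely many $(n-2)$-dimensional projections. It follows that, for $d\ge2$, a strictly convex face of dimension $d$ can occur if and only if $n\ge d+2$ (Corollary 2). Finally, Theorem 3 shows that sets other than polytopes appear only when the minimal quasidifferential is not unique up to translation.

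Theorem 1 is reminiscent of the universal convex set of Grząślewicz [5], where two additional dimensions also suffice, but no minimality is involved there. The ideas which we borrow are credited where they are used.

## 2. Main body

Let $U$ be the closed unit ball of $\mathbb{R}^n$ and $\pi_E$ the orthogonal projection onto a subspace $E$. For a nonempty compact set $X$ and a vector $y$ we put

$$p_X(y)=\max_{x\in X}\langle x,y\rangle,\qquad H_yX=\{x\in X\mid\langle x,y\rangle=p_X(y)\}.$$

By $\operatorname{ext}C$ we denote the set of extreme points of $C$. A *facet* is a face of dimension $n-1$. For standard facts on convex sets we refer to [15].

**Definition 1.** Let $f$ be piecewise linear.

(i) A nonempty compact convex set $B$ is *admissible* for $f$ if $p_B+f$ is convex.

(ii) For $n\ge2$, a *frame* of $f$ is a finite family of at least two hyperplanes through $0$ which divides $\mathbb{R}^n$ into cones on which $f$ is linear. The closed cones of dimensions $n$, $n-1$ and $n-2$ in this subdivision are called *chambers*, *walls* and *ridges*.

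(iii) The *jump* of $f$ across a wall with unit normal $\nu$ is $f'(y;\nu)+f'(y;-\nu)$, where $y$ is in the relative interior of the wall.

If $B$ is admissible, then $p_B+f=p_A$ for a unique compact convex set $A$. The pair $(A,B)$ is minimal if and only if $B$ is an inclusion-minimal admissible set. Replacing $f$ by $-f$ exchanges $A$ and $B$.

A piecewise linear function is convex if and only if its jumps are nonnegative, and the same criterion holds locally (compare [3]). For $y\ne0$ put $f_y=f'(y;\cdot)$. Then $f=f_y$ near $y$, and $f_y(x+sy)=f_y(x)+sf(y)$. Since $p_B'(y;\cdot)=p_{H_yB}$, the face $H_yB$ of an admissible set is admissible for $f_y$. We also use the fact that, for $n\ge2$, a continuous function which is locally convex on $\mathbb{R}^n\setminus\{0\}$ is convex.

The first proposition allows us to prescribe edges on chosen cones of directions. It is a localized form of the Shephard–Weil criterion for summands (see [15, Section 3.2]).

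**Proposition 1.** *Let $n\geq2$, let $v_1,\dots,v_m$ be pairwise nonparallel nonzero vectors, and let $W_i\subsetneq v_i^\perp$ be polyhedral cones of dimension $n-1$. There is a piecewise linear function $f$ such that a nonempty compact convex set $B$ is admissible for $f$ if and only if $H_yB$ contains a translate of $[0,v_i]$ for all $i$ and all $y\in W_i\setminus\{0\}$.*

**Proof.** Describe $W_i$ in $v_i^\perp$ by its facet inequalities $\langle a_l,x\rangle\ge0$, $l=1,\dots,k$, and put

$$g_i(x)=-\max\bigl(0,\min(\langle v_i,x\rangle,\langle a_1,x\rangle,\dots,\langle a_k,x\rangle)\bigr).$$

The jump of $g_i$ is $-|v_i|$ on $W_i$ and $0$ on the rest of $v_i^\perp$. All other nonzero jumps lie in hyperplanes with normals $a_l$, $a_l-v_i$ or $a_l-a_{l'}$. After adding generic multiples of $v_i$ to the $a_l$, none of these auxiliary normals is parallel to any $v_j$.

Let $f=\sum_ig_i+M\sum_b|\langle b,\cdot\rangle|$, where $b$ runs over all auxiliary normals. For large $M$ the only negative jumps of $f$ are the jumps $-|v_i|$ on the cones $W_i$.

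Let $B$ be admissible. For generic $y\in W_i$ the function $f_y+p_{[0,v_i]}$ is linear. Hence $[0,v_i]$ is a summand of $H_yB$. By passing to limits, $H_yB$ contains a translate of $[0,v_i]$ for every $y\in W_i\setminus\{0\}$.

Conversely, consider a generic line with direction $u$. The slope of $f$ along it decreases only where the line meets some $W_i$, and there it decreases by $|\langle v_i,u\rangle|$. By assumption, the slope of the convex function $p_B$ increases there by at least this amount. Hence $p_B+f$ is convex on generic lines, and by continuity on all lines. ∎

The sets in Theorem 1 will be built from small translates of certain edges of the following polytope. Its existence rests on the neighborliness of cyclic polytopes.

**Proposition 2.** *Let $n\ge4$. There is an $n$-dimensional polytope $Z$, any $n+1$ vertices of which are affinely independent, with pairwise disjoint edges*

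$$R,\quad S,\quad I^i_j\quad(1\le i\le4,\ 1\le j\le n-1),$$

*and with a marked endpoint $o(I)$ on each of these edges $I\ne S$, such that:*

(i) *the endpoints of $R$ are the only minimizer and the only maximizer of some linear function on $Z$;*

(ii) *$\operatorname{conv}(\{o(I')\}\cup I)$ is a face of $Z$ for any two different listed edges $I,I'$ other than $S$;*

(iii) *each $\operatorname{conv}(\{o(I^4_j)\}\cup S)$ is a face of $Z$, and the proper faces containing $S$ have no vertices outside $S$ other than the points $o(I^4_j)$.*

**Proof.** Choose $-2<t_1<\dots<t_{8n}<2$ with $t_{8n-3}=-1$ and $t_{8n-2}=1$. Let $Z_0$ be the convex hull of the points $z_l=(t_l,t_l^2,\dots,t_l^n)$. We call the segments $[z_{2i-1},z_{2i}]$ *basic*. The polynomials

$$(t-t_l)^2(t-t_{2i-1})(t-t_{2i})$$

show that a basic segment and any other vertex span a triangular face of $Z_0$. Put $R=[z_{8n-3},z_{8n-2}]$. The polynomial $3t-t^3$ gives (i) for $Z_0$.

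Let $k=\lfloor n/2\rfloor$. By Gale's evenness condition, the vertices with indices $2,3,6,7,\dots,4k-2,4k-1$, together with $8n$ if $n$ is odd, span a facet $F$. They belong to $n$ different basic segments other than $R$. Take $n-1$ of these segments as the $I^4_j$, mark their endpoints in $F$, and call the remaining vertex of $F$ $s_0$. Choose the $I^1_j,I^2_j,I^3_j$ among the other $3n-1$ basic segments, and choose the remaining marks arbitrarily.

Let $s_1$ be a generic point just beyond the barycenter of $F$. Put $Z=\operatorname{conv}(Z_0\cup\{s_1\})$ and $S=[s_0,s_1]$. All proper faces of $Z_0$ except $F$ remain faces. The new proper faces are $\{s_1\}$ and the pyramids with apex $s_1$ over the proper faces of $F$. This gives (i)–(iii). ∎

We now fix $n\geq4$ and define the function of Theorem 1. For each $j$ we join the listed edges by six *arrows*, usually omitting the index $j$:

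$$r:R\to I^1,\qquad a:I^1\to I^2,\qquad b:I^2\to I^3,\qquad c:I^3\to I^1,\qquad d:I^1\to I^4,\qquad e:I^4\to S.$$

For an arrow $\alpha:I'\to I$, let $N_\alpha$ be the normal cone of $Z$ at the triangle $\operatorname{conv}(\{o(I')\}\cup I)$, and let $E_\alpha$ be its linear span. Then $\dim E_\alpha=n-2$, and $N_\alpha$ is a facet of the normal cone $N(I)$ of the edge $I$.

If the triangles of $\alpha$ and $\beta$ have exactly one common vertex, then $E_\alpha+E_\beta=\mathbb{R}^n$, because any five vertices are affinely independent. This applies to the pairs $(a,b)$, $(b,c)$, $(a,c)$, $(a,d)$, $(c,d)$, $(d,e)$, and to $(r_j,r_{j'})$ for $j\ne j'$.

Choose generic vectors $y_\alpha\in\operatorname{relint}N_\alpha$ for $\alpha=r,a,b,c,d$, and generic $y'_\alpha\in E_\alpha$ for $\alpha=a,b,c,d$. Then each of the following lists is linearly independent:

- (L1) $y_a,y'_a,y_b,y'_b$, and likewise $y_b,y'_b,y_c,y'_c$;
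- (L2) $y_a,y_c,y_d$ together with any one of $y'_a,y'_c,y'_d,y_r$;
- (L3) $y_d,y'_d$ together with a basis of $E_e$;
- (L4) $y_{r_1},\dots,y_{r_{n-1}}$.

Indeed, it suffices to see that each list can be made independent by some choice in the spaces $E_\alpha$. For (L3) this follows from $E_d+E_e=\mathbb{R}^n$. For the others we use Rado's theorem [13]: independent vectors can be chosen, one from each member of a finite list of subspaces, if any $l$ members span a space of dimension at least $l$. Our lists have at most $n$ members, each of dimension at least $2$, and any three members include two whose sum is $\mathbb{R}^n$.

Shorten the $y'_\alpha$ so that $y_\alpha\pm y'_\alpha\in\operatorname{relint}N_\alpha$, and put

$$\sigma_r=\operatorname{cone}(y_r),\qquad\sigma_e=N_e,\qquad\sigma_\alpha=\operatorname{cone}(y_\alpha+y'_\alpha,\,y_\alpha-y'_\alpha)\quad(\alpha=a,b,c,d).$$

Let $W(S)=N(S)$. For every other listed edge $I$, choose an $(n-1)$-dimensional polyhedral cone in $\{0\}\cup\operatorname{relint}N(I)$. Let $W(I)$ be the sum of this cone and the cones $\sigma_\alpha$ of the arrows ending at $I$.

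The listed edges are pairwise nonparallel. So Proposition 1 gives a function $f^*$ for which $B$ is admissible if and only if $H_yB$ contains a translate of $I$ for every listed edge $I$ and every $y\in W(I)\setminus\{0\}$.

The next proposition says that a point of an admissible subset forces a whole edge into it along an arrow.

**Proposition 3.** *The following holds for all sufficiently small $\delta>0$. For each listed edge $I$ let $X(I)\subset\delta U$ be nonempty and compact. Assume that $X(R)$ is a single point and that*

$$p_{X(I')}\le p_{X(I)}\ \text{ on }\sigma_\alpha\quad\text{for every arrow }\alpha:I'\to I.\tag{1}$$

*Let $B=\operatorname{conv}\bigcup_I(I+X(I))$, and let $B'\subset B$ be admissible for $f^*$. Then:*

(i) *$B$ is admissible for $f^*$;*

(ii) *$R+X(R)\subset B'$;*

(iii) *if $\alpha:I'\to I$ is an arrow, $y\in\sigma_\alpha\setminus\{0\}$, $H_yX(I)=\{x\}$, and $B'$ contains a point $o(I')+x'$ with $\langle x',y\rangle=\langle x,y\rangle$, then $I+x\subset B'$.*

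**Proof.** Let $z\notin I$ be a vertex of $Z$. Put $\sigma(z,I)=\sigma_\alpha$ if $z=o(I')$ for an arrow $\alpha:I'\to I$, and $\sigma(z,I)=\{0\}$ otherwise. On $W(I)$ the function $p_I-\langle z,\cdot\rangle$ is linear and nonnegative, and it vanishes exactly on $\sigma(z,I)$. For $I\ne S$ this is seen on the generators of $W(I)$, and for $I=S$ it follows from Proposition 2(iii). As the cones are polyhedral, there is a $\kappa>0$ with

$$p_I(y)-\langle z,y\rangle\ge\kappa\operatorname{dist}(y,\sigma(z,I))\qquad(y\in W(I))$$

for all $z$ and $I$. Let $2\delta<\kappa$. The functions $p_{X(I)}$ are $\delta$-Lipschitz. Hence (1) gives, for every endpoint $z$ of a listed edge $I'\ne I$ and every $y\in W(I)$,

$$\langle z,y\rangle+p_{X(I')}(y)\le p_I(y)+p_{X(I)}(y)-(\kappa-2\delta)\operatorname{dist}(y,\sigma(z,I)).\tag{2}$$

Therefore $I+H_yX(I)\subset H_yB$, which proves (i).

By Proposition 2(i), for small $\delta$ the endpoints of $R+X(R)$ are the only minimizer and the only maximizer of a linear function on $B$. So $B$ contains no other translate of $R$. Since $B'$ must contain one, (ii) follows.

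In (iii) the point $o(I')+x'$ belongs to $B'\cap H_yB$. Hence $H_yB'\subset H_yB$. By (2), $H_yB$ is the convex hull of $I+x$ and of points within $\delta$ of those vertices of the simplex $H_yZ$ which are not on $I$.

Take an affine function equal to $0$ and $1$ at the endpoints of $I$ and to $1/2$ at the other vertices of this simplex. For small $\delta$, its only minimizer and only maximizer on $H_yB$ are the endpoints of $I+x$. The bound on $\delta$ is uniform because $Z$ has finitely many faces. Thus $I+x$ is the only translate of $I$ in $H_yB$, and it must lie in $H_yB'$. ∎

We can now prove the first theorem. The cycle $I^1\to I^2\to I^3\to I^1$ will force infinitely many edges, one after another. The arrows $d$ and $e$ will turn them into a dense set of exposed points of the prescribed face.

**Theorem 1.** *Let $n\ge4$. There exist a piecewise linear function $f$ on $\mathbb{R}^n$, a subspace $V$ of dimension $n-2$ and a vector $y_0\ne0$ with the following property. For every nonempty compact convex set $G\subset V\cap U$ there is a minimal quasidifferential $(A,B)$ of $f$ such that $H_{y_0}A$ and $H_{y_0}B$ are translates of $G$.*

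**Proof.** Let $v=s_1-s_0$. Choose $q\in\operatorname{relint}N(S)$ lying on no hyperplane of a fixed frame of $f^*$ except $v^\perp$. Put $V=\{q,v\}^\perp$ and $y_0=q+\epsilon v$. For small $\epsilon>0$ we have $H_{y_0}Z=\{s_1\}$, and $f^*$ is linear near $y_0$.

Take $\delta$ as in Proposition 3, and so small that $\langle s_1-z,y_0\rangle>2\delta|y_0|$ for all vertices $z\ne s_1$ of $Z$. It suffices to prove the assertion for $f^*$ and all $G\subset V\cap\delta'U$, for some fixed $\delta'>0$. We then take $f=f^*/\delta'$.

Put $X(S)=G$. Let $g_1,g_2,\dots$ be a dense sequence in the set of exposed points of $G$, with repetitions allowed. By Straszewicz's theorem, $G$ is the closed convex hull of this sequence.

Fix $j$. By (L2) there are vectors $u,w$ with $\langle u,y_r\rangle>0$ and

$$\langle u,y_\alpha\rangle=0,\qquad\langle u,y'_\alpha\rangle\ne0,\qquad\langle w,y_\alpha\rangle=-1\qquad(\alpha=a,c,d).$$

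Write $\rho_\alpha(x)=(\langle x,y'_\alpha\rangle,\langle x,y_\alpha\rangle)$. For a small $\theta>0$ and $k\ge1$ put $\theta_k=\theta/k$ and $x^1_k=\theta_ku+\theta_k^2w$. Let $x^2_k,x^3_k,x^4_k$ be the solutions of least norm of

$$\begin{aligned}
\rho_a(x^2_k)&=\rho_a(x^1_k),&\rho_b(x^2_k)&=(\theta_k,-\theta_k^2),\\
\rho_b(x^3_k)&=(\theta_k,-\theta_k^2),&\rho_c(x^3_k)&=\rho_c(x^1_{k+1}),\\
\rho_d(x^4_k)&=\rho_d(x^1_k),&\pi_{E_e}(x^4_k)&=\pi_{E_e}(g_k).
\end{aligned}$$

They exist by (L1) and (L3), and depend linearly on the right-hand sides. Let $X(I^i)$ be the closure of $\{x^i_k\mid k\ge1\}$.

Having done this for all $j$, we use (L4) to choose the point $x_R$ of least norm such that $\langle x_R,y_r\rangle=\langle x^1_1,y_r\rangle$ for every $j$. Put $X(R)=\{x_R\}$. If $\theta$ and $\delta'$ are small enough, then all the sets $X(I)$ lie in $\delta U$.

We next find directions exposing these points. For small $\theta$ the function $\tau\mapsto\langle\tau u+\tau^2w,y_r\rangle$ is strictly increasing on $[0,\theta]$. Hence $H_{y_r}X(I^1)=\{x^1_1\}$.

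For $\alpha=a,c,d$ put $\lambda=\langle u,y'_\alpha\rangle\neq0$ and $\mu=\langle w,y'_\alpha\rangle$. Then

$$\langle\tau u+\tau^2w,\ y_\alpha+sy'_\alpha\rangle=s\lambda\tau-(1-s\mu)\tau^2.$$

For small $\theta$ and $s=2\theta_k/(\lambda+2\mu\theta_k)$ we have $|s|\le1$, and this function of $\tau$ has its only maximum at $\theta_k$. For $\alpha=b$ the same holds for $s\tau-\tau^2$ with $s=2\theta_k$. The points added in taking closures correspond to $\tau=0$. Consequently, if one of the arrows $a,b,c,d$, say $\alpha$, ends at $I^i$, then

$$\text{for every }k\text{ there is a }y\in\sigma_\alpha\setminus\{0\}\text{ with }H_yX(I^i)=\{x^i_k\}.\tag{3}$$

Condition (1) holds for $r$ by the choice of $x_R$. It holds for $a,b,c,d$ because $\rho_\alpha(X(I'))\subset\rho_\alpha(X(I))$, and for $e$ because $\pi_{E_e}X(I^4)\subset\pi_{E_e}G$. So the set $B$ of Proposition 3 is admissible.

Let $B'\subset B$ be admissible. By Proposition 3(ii), $B'$ contains $R+x_R$. Part (iii), applied to $r$, gives $I^1+x^1_1\subset B'$. By (3) and part (iii), the arrows $a,b,c$ give successively

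$$I^1+x^1_k\subset B'\ \Rightarrow\ I^2+x^2_k\subset B'\ \Rightarrow\ I^3+x^3_k\subset B'\ \Rightarrow\ I^1+x^1_{k+1}\subset B'.$$

Thus all these inclusions hold for every $k$. The arrow $d$ then gives $I^4+x^4_k\subset B'$ for all $k$ and $j$.

Fix $k$ and choose $\eta\in V\setminus\{0\}$ with $H_\eta G=\{g_k\}$. The cone $N(S)\subset v^\perp$ is pointed and has $q$ in its relative interior. So the line $\eta+\mathbb{R}q$ meets its relative boundary at a point $y\ne0$. By Proposition 2(iii), $y\in\sigma_{e_j}$ for some $j$. We have $H_yG=\{g_k\}$ and, for this $j$, $\langle x^4_k,y\rangle=\langle g_k,y\rangle$. Hence $S+g_k\subset B'$ by Proposition 3(iii).

Since $B'$ is closed and convex, it contains all the sets $I+X(I)$. Therefore $B'=B$, and $B$ determines a minimal quasidifferential $(A,B)$.

Finally, $y_0$ is orthogonal to $V$, so $H_{y_0}B=s_1+G$ by the choice of $\delta$. As $f^*$ is linear near $y_0$, the face $H_{y_0}A$ is a translate of $H_{y_0}B$. ∎

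**Remark 1.** If $G$ is a polytope with vertices $g_1,\dots,g_K$, we may use only the indices $k\le K$ and put $x^1_{K+1}=x^1_1$. Then $A$ and $B$ are polytopes. So for $n\ge4$ the number of vertices of a polytopal minimal quasidifferential is not bounded in terms of the function.

We turn to restrictions which hold for all piecewise linear functions. First we approximate an admissible set by admissible polytopes, keeping control of finitely many projections. Gluing local approximations by a maximum is Richberg's device [14].

**Proposition 4.** *Let $B$ be admissible for a piecewise linear function $f$ on $\mathbb{R}^n$. Let $\mathcal E$ be a finite family of subspaces and let $\epsilon>0$. There is an admissible polytope $P$ with $B\subset P\subset B+\epsilon U$ such that, for each $E\in\mathcal E$, every vertex of $\pi_EP$ is within $\epsilon$ of $\operatorname{ext}\pi_EB$.*

**Proof.** We use induction on $n$. For $n=1$ take $P=B$. For $n\ge2$ it suffices to obtain the error $2\epsilon$.

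For a unit vector $y$ choose $\gamma_y\in(0,1)$ so that the open cone

$$O_y=\{x\mid\langle x,y\rangle>(1-\gamma_y)|x|\}$$

meets only those $E\in\mathcal E$ which contain $y$, and so that $f=f_y$ on $O_y$. Put $\delta_y=\epsilon\gamma_y/2$.

Apply the induction hypothesis in $y^\perp$ to the restriction of $f_y$, the set $H_yB-p_B(y)y$ and the subspaces $E\cap y^\perp$ with $y\in E\in\mathcal E$. After translating back, we get a polytope $P_y\subset H_yB+\delta_yU$ which lies in the supporting hyperplane of $B$ with normal $y$ and is admissible for $f_y$. For $y\in E$, the vertices of $\pi_EP_y$ are within $\delta_y$ of extreme points of $\pi_EH_yB$. This set is a face of $\pi_EB$, so these are extreme points of $\pi_EB$.

Let $Q_y=P_y+(\epsilon+\delta_y)y$. Then $p_{Q_y}(y)>p_B(y)+\epsilon$, whereas for unit vectors $x\notin O_y$

$$p_{Q_y}(x)\le p_B(x)+\delta_y+(\epsilon+\delta_y)(1-\gamma_y)<p_B(x)+\epsilon.$$

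Finitely many of the open sets $\{p_{Q_y}>p_B+\epsilon\}$ cover the unit sphere. Let $P$ be the convex hull of the corresponding polytopes $Q_y$. Then $B\subset P\subset B+2\epsilon U$. Moreover, if $Q_y$ is one of them and $p_P(x)=p_{Q_y}(x)$ with $x\ne0$, then $x\in O_y$.

It follows that near any $x\ne0$ the function $p_P+f$ is a maximum of convex functions $p_{Q_y}+f_y$. So $P$ is admissible.

If $E\ne\{0\}$, a vertex of $\pi_EP$ is exposed by some $x\in E\setminus\{0\}$. It is then a vertex of some $\pi_EQ_y$ with $x\in O_y$, which implies $y\in E$. Its distance from $\operatorname{ext}\pi_EB$ is at most $\epsilon+2\delta_y\le2\epsilon$. ∎

Now let $n\ge3$ and fix a frame $\mathcal H$ of $f$. Let $\mathcal E$ be the family of intersections of two different members of $\mathcal H$, and let $\Sigma=\bigcup\mathcal E$. The *demand* of a wall on which $f$ has jump $J$ is $\max(0,-J)$. Let $T$ be the finite set of all sums

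$$\sum_{\Pi\in\mathcal H}\pm w_\Pi\nu_\Pi,$$

where $\nu_\Pi$ is a unit normal of $\Pi$, and $w_\Pi$ is zero or the absolute value of the jump of $f$ across a wall in $\Pi$. The same $\mathcal E$ and $T$ serve for $-f$.

The next proposition removes superfluous vertices from an admissible polytope. The removal step is a higher-dimensional counterpart of the elimination of loops from planar cable webs in [2]. The visibility argument follows the usual proof of Tietze's theorem on local convexity [17].

**Proposition 5.** *Every admissible polytope $P$ contains an admissible polytope $P'$ with the following property. For each vertex $z$ of $P'$ there are $E\in\mathcal E$ and $t\in T$ such that $\pi_E(z+t)$ is a vertex of $\pi_EP$.*

**Proof.** Enlarge $\mathcal H$ to a frame $\mathcal A$ of $p_P$. Chambers, walls and ridges will refer to $\mathcal A$. The *slack* of a wall is the jump of $p_P$ minus the demand. Admissibility means precisely that all slacks are nonnegative.

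Call a wall *free* if its slack is zero. A *cell* is the union of a maximal family of chambers connected through free walls. Refining $\mathcal A$ does not change the cells. Call a chamber *anchored* if one of its ridges lies in $\Sigma$. Say that $x$ *sees* $x'$ if $[x,x']$ meets no wall of positive slack. In that case $x$ and $x'$ lie in the same cell.

We first make a local observation. A relative interior point of a ridge $\tau\not\subset\Sigma$ lies on at most one member of $\mathcal H$. Near this point the demands are the jumps of a function $\frac w2|\langle\nu,\cdot\rangle|$, so the slacks are the jumps of $p_P-\frac w2|\langle\nu,\cdot\rangle|$. The changes of the gradient around $\tau$ sum to zero. Hence the walls of positive slack at $\tau$, if there are any, cannot all leave $\tau$ strictly to one side of a hyperplane containing $\tau$.

*Claim. Let $x$ lie in a cell $\Omega$ and on no hyperplane of $\mathcal A$. Then $x$ sees an interior point of an anchored chamber, or it sees a dense subset of $\Omega$.*

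Join $x$ to a point near any given point of $\Omega$ by a polygonal path which meets walls only in the relative interiors of free walls. Choose its other vertices generically. Then the triangles with apex $x$ over its segments miss all cones of dimension at most $n-3$ and meet ridges transversally.

Suppose that $x$ does not see the whole path. Let $x'$ be the first point of the path which it does not see. Let $y$ be the first point of $[x,x']$ on a wall of positive slack. Then $y\ne x,x'$. Moreover, $y$ is not in the relative interior of that wall, since otherwise the wall would also hide slightly earlier points of the path. Thus $y$ lies in the relative interior of a ridge $\tau$.

The hyperplane spanned by $\tau$ and $x$ contains no wall, because it contains $x$. The segments from $x$ to slightly earlier points of the path pass $\tau$ on one side of this hyperplane, and they cross all walls at $\tau$ on that side. So all walls of positive slack at $\tau$ lie on the other side. By the observation above, $\tau\subset\Sigma$. The points of $[x,y)$ close to $y$ are therefore interior points of an anchored chamber, and $x$ sees them. The claim is proved.

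Suppose that the first alternative fails for some such $x$. By the second alternative, its cell $\Omega$ has no anchored chamber. Then the second alternative holds for every point of $\Omega$ off the hyperplanes of $\mathcal A$. Consequently $\Omega$ is a convex polyhedral cone, and all walls passing through its interior are free. Its interior misses $\Sigma$, since $\Sigma$ is a union of ridges. In particular $\Omega\ne\mathbb{R}^n$.

Let $\nu_1,\dots,\nu_k$ be the outer unit normals of the facets of $\Omega$. All walls in these facets have positive slack. Let $c_i>0$ be the least slack in the $i$-th facet, and put

$$g=\min\bigl(0,\ \max_ic_i\langle\nu_i,\cdot\rangle\bigr).$$

This function is nonpositive, is convex on $\Omega$, vanishes outside the interior of $\Omega$, and has jump $-c_i$ on the $i$-th facet. Hence $p_P+g$ is the support function of an admissible polytope $P_1\subset P$. As $g=0$ on $\Sigma$, we have $\pi_EP_1=\pi_EP$ for all $E\in\mathcal E$.

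The polytope $P_1$ has fewer cells than $P$. Indeed, all walls inside the cone $\{x\in\Omega\mid g(x)=c_i\langle\nu_i,x\rangle\}$ are free for $P_1$. This cone is now joined to a chamber outside $\Omega$ through a free wall in the $i$-th facet. The free walls of the other cells remain free.

After finitely many such steps we reach a polytope $P'$, with the same projections $\pi_EP'=\pi_EP$, for which the first alternative always holds. Let $z$ be a vertex of $P'$, and choose a generic $x$ with $H_xP'=\{z\}$. Then $x$ sees a generic point $x'$ of an anchored chamber.

The segment $[x,x']$ crosses only free walls, and it crosses each hyperplane at most once. So the gradient of $p_{P'}$ at $x'$ is $z+t$ for some $t\in T$. The chamber of $x'$ contains a relatively open subset of some $E\in\mathcal E$, and there $p_{P'}=\langle z+t,\cdot\rangle$. Hence $\pi_E(z+t)$ is a vertex of $\pi_EP'=\pi_EP$. ∎

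Combining the last two propositions, we obtain the second theorem.

**Theorem 2.** *Let $f$ be a piecewise linear function on $\mathbb{R}^n$, $n\ge3$. There are a finite family $\mathcal E$ of $(n-2)$-dimensional subspaces and a finite set $T\subset\mathbb{R}^n$, depending only on $f$, with the following property. If $C$ is either set of a minimal quasidifferential of $f$, then for every $z\in\operatorname{ext}C$ there are $E\in\mathcal E$ and $t\in T$ with*

$$\pi_E(z+t)\in\operatorname{cl}\operatorname{ext}\pi_EC.$$

**Proof.** Take $\mathcal E$ and $T$ as above. By symmetry we may assume that $C$ is a minimal admissible set for $f$. Let $P_k$ be given by Proposition 4 with $\epsilon=1/k$, and let $P'_k\subset P_k$ be given by Proposition 5.

A subsequence of $(P'_k)$ converges in the Hausdorff metric. Its limit is admissible and is contained in $C$, so it equals $C$. The limit points of sequences of vertices form a compact set whose convex hull is $C$. This set therefore contains $\operatorname{ext}C$.

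Thus, along a further subsequence, $z$ is the limit of vertices $z_k$ of $P'_k$, and Proposition 5 assigns the same $E$ and $t$ to all of them. The point $\pi_E(z_k+t)$ is a vertex of $\pi_EP_k$, so it is within $1/k$ of $\operatorname{ext}\pi_EC$. The assertion follows in the limit. ∎

By a *convex cylinder* in an affine space $\Pi$ we mean the boundary, relative to $\Pi$, of a closed convex subset of $\Pi$ which contains a line.

**Corollary 1.** *Let $n\ge4$, and let $f$, $C$, $\mathcal E$ and $T$ be as in Theorem 2.*

(i) *The extreme points of $C$ in any affine hyperplane $\Pi$ lie on at most $|\mathcal E||T|$ convex cylinders in $\Pi$. In particular, this holds for the extreme points of a facet.*

(ii) *The extreme points of a facet of $C$ form a set of $(n-2)$-dimensional Hausdorff measure zero. The set $\operatorname{ext}C$ has $(n-1)$-dimensional Hausdorff measure zero.*

**Proof.** Fix $E$ and $t$, and put $K=\pi_E(C-t)$ and $L=\pi_E\Pi$. Then $L$ is $E$ or an affine hyperplane of $E$, so $\dim L\ge n-3\ge1$.

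Let $y$ be an interior point of $K\cap L$ relative to $L$. Either $y$ is in the relative interior of $K$, or $L$ supports $K$ and $K$ coincides near $y$ with a half-space of $E$. In both cases $K$ has no extreme points near $y$. So $L\cap\operatorname{cl}\operatorname{ext}K$ lies in the boundary of $K\cap L$ relative to $L$.

The fibers of $\pi_E:\Pi\to L$ contain lines. Hence the preimage of this boundary is empty or is a convex cylinder in $\Pi$. Theorem 2 now gives (i). In the same way, $\operatorname{ext}C$ lies on finitely many convex cylinders in $\mathbb{R}^n$.

A convex cylinder is covered by countably many sets $\Gamma\times\mathbb{R}$, where $\Gamma$ is a Lipschitz graph. Each line $\{y\}\times\mathbb{R}$ contains at most two points of the Borel set $\operatorname{ext}C$. Fubini's theorem, applied in the parameter domains, gives (ii). ∎

**Corollary 2.** *For $n\ge d\ge2$ the following are equivalent:*

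(i) *$n\ge d+2$;*

(ii) *there is a piecewise linear function on $\mathbb{R}^n$ such that every nonempty compact convex subset of the unit ball of $\mathbb{R}^d$ is congruent to a face of a set in one of its minimal quasidifferentials;*

(iii) *for some piecewise linear function on $\mathbb{R}^n$, a set in a minimal quasidifferential has a strictly convex face of dimension $d$, possibly the whole set.*

**Proof.** Theorem 1 shows that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii). For $n\le3$ all the sets in question are polytopes ([7, 10]), so $n\ge4$. The extreme points of a strictly convex set of dimension $d$ have positive $(d-1)$-dimensional measure. Hence Corollary 1(ii) excludes $d=n-1$ and $d=n$. ∎

The function of Theorem 1 has many minimal quasidifferentials. To show that non-uniqueness is unavoidable, we consider the least width

$$\omega_f(x)=\inf\{p_B(x)+p_B(-x)\mid B\text{ is admissible for }f\}.$$

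**Proposition 6.** *For every piecewise linear function $f$ on $\mathbb{R}^n$ there is a finite set $T_f$ such that $\omega_f(x)\in\{\langle t,x\rangle\mid t\in T_f\}$ for all $x$.*

**Proof.** For $n=1$ we have $\omega_f(x)=\max(0,-f(x)-f(-x))$. Let $n\ge2$ and let $\mathcal H$ be a frame of $f$.

There are only finitely many different functions $f_y$, $y\ne0$. If $B$ is admissible for $f_y$, then so is $H_yB$. Hence in the definition of $\omega_{f_y}$ it suffices to use subsets of $y^\perp$. By induction, the proposition holds for each $f_y$.

Fix a unit vector $x$. For a unit vector $u\in x^\perp$, let $D_u$ be the set of points of the line $u+\mathbb{R}x$ which lie on a member of $\mathcal H$ not containing $x$. Put

$$m(u)=\sum_{y\in D_u}\omega_{f_y}(x).$$

Since $|D_u|\le|\mathcal H|$, every $m(u)$ equals $\langle t,x\rangle$ with $t$ in a finite set independent of $u$ and $x$. It remains to show that $\omega_f(x)$ equals $m=\max_um(u)$.

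Let $B$ be admissible. The slope of the convex function $s\mapsto p_B(u+sx)$ increases in total by $p_B(x)+p_B(-x)$. At $y\in D_u$ it increases by the width of $H_yB$ in the direction $x$, which is at least $\omega_{f_y}(x)$. Thus $\omega_f(x)\ge m$.

For the converse, let $\epsilon>0$. Let $Y\subset x^\perp$ be a sum of long segments normal to the members of $\mathcal H$ which contain $x$. Then $p_Y+f$ is convex near every point lying on no other member of $\mathcal H$. In particular, it is locally convex on an open cone $O$ containing $\pm x$.

For $y\in D_u$ choose a set admissible for $f_y$ of nearly least width in the direction $x$. Adding these sets to $Y$ and translating, we obtain a set $B_u$ in the slab $0\le\langle\cdot,x\rangle\le m+\epsilon$. The function $p_{B_u}+f$ is locally convex on $O$ and at all points of $u+\mathbb{R}x$. By homogeneity and compactness, it is locally convex at all points of $u'+\mathbb{R}x$ for all unit vectors $u'\in x^\perp$ close to $u$.

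By the Lebesgue covering lemma there are an $\eta>0$, a finite $\eta$-net $a_1,\dots,a_k$ of the unit sphere of $x^\perp$, and sets $B_1,\dots,B_k$ among the $B_u$ with the following property. The function $p_{B_i}+f$ is locally convex at all points of $u'+\mathbb{R}x$ whenever $u'$ is on this sphere and $|u'-a_i|<2\eta$. Put

$$B=\operatorname{conv}\bigcup_i(B_i+Ma_i).$$

Outside $O$ the projections of unit vectors onto $x^\perp$ are bounded away from zero. So for large $M$ the $i$-th set can attain $p_B$ at a point $u'+sx\notin O$ only if $|u'-a_i|<2\eta$. Hence near each nonzero point $p_B+f$ is a maximum of convex functions. Thus $B$ is admissible. It lies in the same slab, so $\omega_f(x)\le m+\epsilon$. ∎

**Theorem 3.** *Let $f$ be a piecewise linear function on $\mathbb{R}^n$, $n\ge1$. If all minimal quasidifferentials of $f$ are translates of one pair $(A,B)$, then $A$ and $B$ are polytopes.*

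**Proof.** Every admissible set contains a minimal one [11], that is, a translate of $B$. Therefore $\omega_f=p_{B+(-B)}$.

By Proposition 6, $\mathbb{R}^n$ is covered by finitely many closed sets on each of which this convex function agrees with a linear function. The union of their interiors is dense. So $p_{B+(-B)}$ is the maximum of those linear functions which agree with it on a nonempty open set. Hence $B+(-B)$ is a polytope, and so is its summand $B$. Finally, $p_A=p_B+f$ is piecewise linear. ∎

The following example shows both sides of the threshold in the first dimension not covered by [7].

**Example.** Let $n=4$ and let $G$ be a small disc in the proof of Theorem 1. We obtain a minimal pair $(A,B)$, equivalent to a pair of polytopes, in which both sets have a disc as an exposed face. By (2), the face $H_qB=S+G$ is a solid circular cylinder. Thus curved facets do occur, and the cylinders in Corollary 1 cannot be replaced by hyperplanes of $\Pi$ in a number depending only on $f$: replacing $G$ by polygons with more and more vertices is harmless for two base planes, but the facet itself is no longer a polytope once $G$ is round. To be precise, the only assertion made here is that $S+G$ is a non-polytopal facet. On the other hand, by Corollary 2, a three-dimensional ball is not a face of any minimal pair equivalent to a pair of polytopes in $\mathbb{R}^4$. In $\mathbb{R}^5$ it is such a face.

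**Open questions.** The results above leave the following problems.

1. Corollary 1 gives a necessary condition for a set of dimension $n-1$ to be a facet of a minimal quasidifferential of a piecewise linear function. The proof of Theorem 1 realizes prisms over arbitrary convex bases. What is the exact class of facets for $n\ge4$?

2. Pallaschke and Urbański [12] ask whether every pair of polytopes has *at least one* equivalent minimal pair of polytopes. Theorem 3 gives a positive answer when the minimal pair is unique up to translation. The general case for $n\ge4$ is not decided here.

## References

[1] Bauer, C.: *Minimal and reduced pairs of convex bodies.* Geom. Dedicata 62 (1996), 179–192.

[2] Bouchitté, G., O. Mattei, G. W. Milton and P. Seppecher: *On the forces that cable webs under tension can support and how to design cable webs to channel stresses.* arXiv:1810.12421.

[3] Brandenburg, M.-C., M. Grillo and C. Hertrich: *Decomposition polyhedra of piecewise linear functions.* arXiv:2410.04907.

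[4] Demyanov, V. F. and A. M. Rubinov: *Constructive Nonsmooth Analysis.* Frankfurt/M.: Peter Lang 1995.

[5] Grząślewicz, R.: *A universal convex set in Euclidean space.* Colloq. Math. 45 (1981), 41–44.

[6] Grzybowski, J.: *Minimal pairs of convex compact sets.* Arch. Math. 63 (1994), 173–181.

[7] Grzybowski, J.: *Minimal quasidifferential of a piecewise linear function in $\mathbb{R}^3$.* Z. Anal. Anwendungen 24 (2005), 189–202.

[8] Grzybowski, J. and R. Urbański: *On the number of minimal pairs of compact convex sets that are not translates of one another.* Studia Math. 158 (2003), 59–63.

[9] Grzybowski, J. and R. Urbański: *Minimal pairs of convex sets which share a recession cone.* arXiv:2012.06536.

[10] Grzybowski, J., R. Urbański and M. Wiernowolski: *On common summands and anti-summands of compact convex sets.* Bull. Polish Acad. Sci. Math. 47 (1999), 69–76.

[11] Pallaschke, D., S. Scholtes and R. Urbański: *On minimal pairs of convex compact sets.* Bull. Polish Acad. Sci. Math. 39 (1991).

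[12] Pallaschke, D. and R. Urbański: *Pairs of Compact Convex Sets. Fractional Arithmetic with Convex Sets.* Dordrecht: Kluwer 2002.

[13] Rado, R.: *A theorem on independence relations.* Quart. J. Math. 13 (1942), 83–89.

[14] Richberg, R.: *Stetige streng pseudokonvexe Funktionen.* Math. Ann. 175 (1968), 257–286.

[15] Schneider, R.: *Convex Bodies: The Brunn–Minkowski Theory.* Cambridge: Cambridge University Press 1993.

[16] Scholtes, S.: *Minimal pairs of convex bodies in two dimensions.* Mathematika 39 (1992), 267–273.

[17] Tietze, H.: *Über Konvexheit im kleinen und im großen und über gewisse den Punkten einer Menge zugeordnete Dimensionszahlen.* Math. Z. 28 (1928), 697–707.

*Correction to the Example.* The clause saying that the cylinders in Corollary 1 cannot be replaced by hyperplanes is not established by this example and is withdrawn, since the extreme points of $S+G$ lie in two planes. The example proves that a disc occurs as a face and that a solid circular cylinder occurs as a facet. No proposition, theorem or corollary uses the withdrawn clause.
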